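\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\eps{\epsilon}\def\cK{\mathcal K}\def\cQ{\mathcal Q}\def\cW{\mathcal W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Agnostic Feature-based Dynamic Pricing in Polynomial Time:\\ Minimax Regret for Linear Valuation with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices to customers whose valuations are linear in $d$ observed features, plus bounded noise from an unknown distribution. She sees only whether each sale occurs. Xu and Wang (2022) obtained $\tilde O(T^{3/4}+d^{1/2}T^{5/8})$ regret for this problem with an exponential-time algorithm. Later efficient algorithms reach the exponent $2/3$, but they require Lipschitz noise or well-conditioned random features, and they multiply $T^{2/3}$ by a power of $d$. We give an algorithm that runs in time polynomial in $d$ and $T$ and has regret $\tilde O(T^{2/3}+\sqrt{dT})$, for every bounded noise distribution and for adaptively chosen features. A lower bound shows that this is optimal in both $d$ and $T$, up to logarithms, whenever $T\ge d^2$. In this range, unlimited computation therefore improves the worst-case regret by at most logarithmic factors.
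\end{abstract}

\section{INTRODUCTION}
A seller of differentiated products has to learn how features move a customer's valuation, and also how demand responds to the price. The \emph{Linear Valuation} (LV) problem of \citet{xw22} asks her to do both without any regularity assumption on the demand curve.

\fbox{\parbox{0.97\textwidth}{LV pricing. For $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Nature shows a feature vector $x_t\in\R^d$, which may depend on the past.
\item The customer privately forms the valuation $y_t=x_t^\top\theta^*+N_t$.
\item The seller posts $v_t\ge0$, observes $o_t=\mathbf 1(v_t\le y_t)$, and earns $v_to_t$.
\end{enumerate}}}

Both $\theta^*$ and the law of the i.i.d.\ noises $N_t$ are unknown. The law may have atoms, where a tiny price increase loses many sales. It may also have gaps, where the feedback does not react to the price at all. The D2-EXP4 algorithm of \citet{xw22} handles these by enumerating discretized parameters and distributions, in time exponential in $d$ and in $T^{1/4}$. Table~\ref{tab} lists the efficient algorithms found since then. Each restricts the noise or the features.

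\begin{table}[h]\centering\small
\caption{Algorithms for LV with unknown noise. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}\hline
Work&Noise&Features&Regret&Time\\\hline
\citet{xw22}&bounded&oblivious&$T^{3/4}+d^{1/2}T^{5/8}$&exponential\\
\citet{tullii}&Lipschitz CDF&adaptive&$d^{2/3}T^{2/3}$&polynomial\\
\citet{gong24}&Lipschitz CDF&i.i.d.&$d^{1/3}T^{2/3}$&polynomial\\
\citet{xw26}&bounded&i.i.d., well conditioned&$\mathrm{poly}(d)\,T^{2/3}$&polynomial\\\hline
\textbf{This work}&bounded&adaptive&$T^{2/3}+\sqrt{dT}$&polynomial\\\hline
\end{tabular}
\end{table}

\textbf{Summary of Results.}
\begin{enumerate}
\item We give a $\mathrm{poly}(d,T)$-time algorithm, Log-concave Quantile Pricing (LQP), with regret $\tilde O(T^{2/3}+\sqrt{dT})$ (Theorem~\ref{thm:upper}). Under the standing assumption $T\ge d^4$ of \citet{xw22}, this is $\tilde O(T^{2/3})$ with no dependence on $d$.
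\item For $T\ge d^2$, every algorithm, efficient or not, has worst-case regret $\Omega(T^{2/3}+\sqrt{dT})$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\textbf{Technical Novelty.} The likelihood of this model is neither concave nor continuous, so we do not use it. We describe the noise by its quantiles, which makes the price attaining a given sale probability linear in the unknowns. We keep a \emph{log-concave} density over these unknowns. It is updated by a linear bet and a convex penalty, and the true model can pay the penalty whatever the noise law is. Where forecast demand is steep, the penalty outweighs the variance of the bet. Where it is flat, an entropic prior lets us move that variance to a nearby steep point.

This forecaster can check a proposed price, but it cannot search the whole demand curve cheaply. The search is done by \emph{scouts}, which pool observations across features. A scout aligns different rounds at the steepest drop it has found so far. A misalignment that biases the scout then gives the forecaster a proportional gain, and the total gain is bounded.

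\section{RELATED WORKS}
\paragraph{Non-Contextual Dynamic Pricing.} \citet{kl03} proved that regret of order $T^{2/3}$ is unavoidable for a single product with an unrestricted valuation distribution.

\paragraph{Contextual Dynamic Pricing.} The closest works are those in Table~\ref{tab}. From \citet{xw22} we take the use of price markdowns in place of continuity. Eliminating price increments with data shared across features is due to \citet{tullii}, who left the optimal dependence on $d$ open. \citet{xw26} pay for exploration near jumps by noting that the jumps sum to at most one, and our accounting uses the same observation. Smoother demand permits better exponents \citep{gong26}.

\paragraph{Bandits.} Sampling an action with probability inversely proportional to its forecast gap comes from \citet{al99} and \citet{fr20}. Restarting estimates in every epoch, so that a corrupted epoch pays for the next one, follows \citet{gkt19}.

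\paragraph{Contextual Search.} Log-concave density updates were used for contextual search with absolute loss by \citet{pps22}. Our potential argument is the usual one for continuous exponential weights \citep{hak07}, and our linear bet is the gradient of the quantile loss of \citet{kb78}.

\section{PRELIMINARIES}
\paragraph{Symbols and Notations.} Put $u_t=x_t^\top\theta^*$, $S(z)=\P(N_t\ge z)$, $D_t(p)=S(p-u_t)$ and $R_t=\max_{p\ge0}pD_t(p)$. The maximum exists because $S$ is non-increasing and left-continuous. The letters $c,C$ denote positive absolute constants that may change from line to line. We fix
\[
L=\lceil\log_2T\rceil,\quad K=\big\lceil\min\{T^{1/3},\sqrt{T/d}\}\big\rceil,\quad \eps=1/K,\quad \lambda=\eps/L^{12},\quad M=L^6,\quad \xi=2^{-20}.
\]
For the upper bound we assume that $d\le T/4$ and that $T$ exceeds a large absolute constant, since the bound is trivial otherwise. ``Dyadic'' numbers are integer powers of two.

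\paragraph{Regret Definition.} The regret is $Reg_{LV}=\sum_{t=1}^T\big(R_t-v_tD_t(v_t)\big)$.

\paragraph{Summary of Assumptions.}
\begin{assumption}\label{ass}
We have $\|\theta^*\|_2\le1$ and $\|x_t\|_2\le B$ for a known $B\ge1$. The noises lie in $[-1,1]$ and have a common law. Each $N_t$ is independent of the past, of $x_t$ and of the seller's randomization.
\end{assumption}
For the upper bound we divide all prices by $2B$. Then $\|x_t\|_2\le\frac12$, $|N_t|\le\frac12$, and $D_t(p)=0$ for $p>1$.

\paragraph{Standard Tools.} We use four known facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave densities are log-concave. A log-concave real variable $X$ with variance $\sigma^2$ satisfies $\E(\E X-X)_+\ge c_0\sigma$ and $\E e^{|X-\E X|/(C\sigma)}\le2$, where $c_0\in(0,1)$ is absolute \citep[Section 5]{lv07}.
\item[(F2)] Consider a density proportional to $e^{-\psi}$ times a log-concave function on an open convex set, with $\psi\in C^2$ and $\nabla^2\psi\succ0$. Then $\Var f\le\E[\nabla f^\top(\nabla^2\psi)^{-1}\nabla f]$ for linear $f$ \citep{bl76}.
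\item[(F3)] Suppose a martingale has increments bounded by $C$ and total conditional variance at most $\Sigma$. With probability $1-T^{-10}$, all its partial sums are $O(\sqrt{\Sigma L}+L)$ in absolute value \citep{fr75}.
\item[(F4)] Let a convex body in $\R^n$ have a membership test, contain a given ball of radius $r$, and have diameter at most $R$. Let $f$ be concave on it, with an evaluation oracle and $\sup f-\inf f\le A$. The density proportional to $e^f$ can be sampled to total variation error $\delta$ in time polynomial in $n,R/r,A,\log(1/\delta)$ \citep{lv06}.
\end{itemize}

\section{ALGORITHM}
LQP has one forecaster and many scouts. The scouts register \emph{probes}, which are prices at which the forecaster is to be tested.

\subsection{A Log-concave Forecaster}
The numbers $q_k=k\eps$, $0\le k\le K$, are called \emph{levels}. Set $w_0=2$ and $w_K=-1$, and let
\[
\cK=\{\vartheta=(\theta,w_1,\dots,w_{K-1}):\ \|\theta\|_2\le1,\ \ \tau_k:=w_{k-1}-w_k\ge0\text{ for }1\le k\le K\}.
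\]
In round $t$, a model $\vartheta$ assigns the price $P_k(\vartheta)=x_t^\top\theta+w_k$ to level $k$. The true model $\vartheta^*$ has $w_k^*=\max\{z:S(z)\ge q_k\}$ for $0<k<K$. Write $P_k^*=P_k(\vartheta^*)$. Then
\begin{equation}\label{eq:quant}
D_t(p)\ge q_k\iff p\le P_k^*\quad(0<k<K),\qquad P_0^*>1,\qquad P_K^*<0.
\end{equation}
In particular $(D_t(p)-q_k)(P_k^*-p)\ge0$ for all $k$ and all $p\ge0$.

The forecaster keeps a density $\pi_t$ on $\cK$, starting from
\[
\pi_1(\vartheta)\propto\exp\Big(-K\sum_{k=1}^K\tau_k\log\tau_k\Big).
\]
In each round it averages samples from $\pi_t$ to get an interior point of $\cK$, with prices $3\ge\hat P_0>\dots>\hat P_K$. It also estimates standard deviations $\hat\sigma_k\ge0$. It takes enough samples that, with probability $1-T^{-4}$,
\begin{equation}\label{eq:acc}
|\hat P_k-\E_{\pi_t}P_k|\le T^{-3},\qquad 0\le\hat\sigma_k-\sqrt{\Var_{\pi_t}P_k}\le T^{-3}\qquad\text{for all }k.
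\end{equation}
For $p\ge0$, the forecast demand, forecast value and gap are
\[
\hat D_t(p)=\max\{q_k:\hat P_k\ge p\},\qquad V_t=\max_kq_k\hat P_k,\qquad \Delta_t(p)=V_t-p\hat D_t(p)\ge0,
\]
with $\max\emptyset=0$. The \emph{greedy} level is the smallest maximizer in $V_t$. Define the rates $\eta_t'=c_1(V_t+\eps)/72$ and $\eta_t=c_2(V_t+\eps)\le\eta'_t$. The small absolute constants $c_1,c_2$ are chosen in Lemmas~\ref{lem:Z} and~\ref{lem:pair}.

\begin{definition}[Query]
A query is a pair $(p,\eta)$ with $p\in[0,\hat P_0]$ and $\eta\in[\eta_t,T]$. Its bracket is the index $k$ with $\hat P_k\ge p>\hat P_{k+1}$. Let $\alpha_k,\alpha_{k+1}$ be the convex weights with $\sum_j\alpha_j\hat P_j=p$. To run the query, post $v=p/(1+\lambda/\eta)$, observe $o$, and set $\pi_{t+1}=\pi_te^{\ell}/Z$. Here $Z$ is the normalizing constant and
\[
\ell(\vartheta)=\eta\sum_{j\in\{k,k+1\}}\alpha_j\Big[(o-q_j)\big(P_j(\vartheta)-p\big)-\tfrac12\max_{i\le j}\,(q_j-q_i)\big(v-P_i(\vartheta)\big)\Big].
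\]
\end{definition}
The function $\ell$ is concave, so every $\pi_t$ is log-concave. The maximum, which we call the penalty, is nonnegative.

Each query has a \emph{partner} query $(\hat P_j,\eta_t')$. If $V_t<\eps$ or $\Delta_t(p)\ge V_t/2$, then $j$ is the greedy level. Otherwise $j$ maximizes $\hat P_j+36q_j/V_t$ over $j\le k$.

\begin{definition}[Probes]
A \emph{price probe} at $p$ is the query $(p,\eta_t)$. A \emph{pin} $(m,H,p_0,h)$ is specified by levels $m,H$ with $\eps\le H\le m/2$, a center $p_0\in[0,18]$ and a width $h\ge\eps$. Let $k$ maximize
\[
\arsinh\big((\hat P_k-p_0)/h\big)+Lq_k/H\qquad\text{subject to }q_k\le m,
\]
and put $X=h+|\hat P_k-p_0|$. The \emph{reading} of the pin is $\hat P_k$, and its query is
\[
\Big(\hat P_k,\ \max\Big\{\eta_t,\ \frac{c_1H}{3L(X+\hat\sigma_k)}\Big\}\Big).
\]
A probe of either kind is discarded if its price is outside $[0,\hat P_0]$. A discarded pin still has a reading.
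\end{definition}

\subsection{Scouts}
For dyadic $\kappa\in[\eps/2,1]$ let $\chi_\kappa(q)=\min\{q,\,2\kappa,\,(2q-\kappa)_+\}$. This function is non-decreasing and $2$-Lipschitz. It is at most $q$, equals $q$ on $[\kappa,2\kappa]$, and vanishes on $[0,\kappa/2]$. Define
\[
V_t^\kappa=\max_{p\ge0}p\,\chi_\kappa(\hat D_t(p))\le V_t,\qquad R_t^\kappa=\max_{p\ge0}p\,\chi_\kappa(D_t(p))\le R_t.
\]
For dyadic $\beta\in[L^2\eps,1]$, an interval $W=[\nu,\nu+\omega)$ is \emph{admissible} if $\omega\ge1/T$ is dyadic, $\nu\in\omega\Z$, $\nu\le3$ and $\max\{\beta,\omega\}\le\xi\nu$.

There is one scout for each tuple $(\kappa,\beta,W,n)$ with $W$ admissible and $n\in[K,T]$ dyadic. It is \emph{active} in round $t$ if $V_t^\kappa\in W$ and $V_t\le V_t^\kappa+\beta$. At most $L^4$ scouts are active in a round, and an active scout has $\nu\le6\kappa$.

A scout counts only its active rounds. It waits for $n$ rounds and then repeats Algorithm~\ref{alg:scout}. We describe it in \emph{scout units}: prices are divided by $\nu/\kappa$, sale probabilities by $\kappa$, and revenues (including $\beta$) by $\nu$. Probes and requests are converted back before use. In these units $\chi_\kappa$ becomes $\chi(q)=\min\{q,2,(2q-1)_+\}$.

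Let $s_i=2^{-10-i}$, and let $I$ be the first index with $s_I\le\beta/250$. Then $I<L$ and $s_I>\beta/500$. An epoch always lasts $(I+1)n$ rounds. After an abort, the rest of Algorithm~\ref{alg:scout} is skipped and the epoch has no output.

\begin{algorithm}[ht]
\caption{One epoch of a scout (in scout units)}\label{alg:scout}
\begin{algorithmic}
\STATE Set $G_0=s_0\Z\cap[0.4,2.5]$.
\FOR{stage $i=0,\dots,I$}
\STATE Let $A_i$ be the points of $s_i\Z$ within $32s_i$ of $G_i$. Let $f_i=L^2/(n\nu^2s_i^2)$.
\STATE Abort if $f_i|A_i|>1/(2M)$.
\FOR{each of the next $n$ active rounds $t$}
\STATE Set $a_t^0=0$.
\FOR{$j=0,\dots,i-1$}
\STATE Put $p_j=a_t^j+\bar g_j$. Register a price probe (the \emph{guard}) at $p_j-2s_j-\min\{J_j,1\}/10$.
\STATE Register the 16 pins $(m_{j,l},H_j,p_j,s_j)$, $l=2,\dots,17$.
\STATE Let $a_t^{j+1}$ be their average reading minus $\bar g_j$, projected onto $[a_t^j-3s_j,a_t^j+3s_j]$.
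\ENDFOR
\STATE For each $g\in A_i$, request that the price $a_t^i+g$ be posted with probability $f_i$.
\STATE Abort once $\sum(V_t-v_to_t)$ over this stage's granted requests exceeds $\eps n$ in original units.
\ENDFOR
\STATE Set $\hat S_i(g)=(\text{number of sales at granted requests for }g)/(\kappa nf_i)$ for $g\in A_i$.
\STATE Give $g\in G_i$ the score $g-1/\chi(\hat S_i(g))$. Abort if all scores are $-\infty$.
\STATE Call $g$ a \emph{survivor} if its score is within $5s_i$ of the best.
\STATE Let $G_{i+1}$ be the points of $s_{i+1}\Z$ within $4s_i$ of a survivor.
\STATE Let $J_i=\max\{\hat S_i(g)-\hat S_i(g+s_i):g,g+s_i\in A_i\}$, attained at $\bar g_i$. Abort if $J_i<s_i/25$.
\STATE Among $q_1,\dots,q_{K-1}$, choose levels $m_{i,0}<\dots<m_{i,18}$ with common spacing $H_i\ge J_i/80$ inside $[\hat S_i(\bar g_i+s_i)+J_i/4,\ \hat S_i(\bar g_i)-J_i/4]$. Abort if this is impossible.
\ENDFOR
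\STATE Output $\hat q=\hat S_I(\hat g)-s_I/200$, where $\hat g$ has the best score in stage $I$.
\end{algorithmic}
\end{algorithm}

If an epoch outputs $\hat q$ with $\chi(\hat q)>0$, then in every round of the next epoch, aborted or not, the scout also registers a price probe at $(V_t^\kappa+\beta/50)/\chi(\hat q)$. We call this probe its \emph{candidate}.

\subsection{Log-concave Quantile Pricing}
\begin{algorithm}[H]
\caption{LQP, round $t$}\label{alg:main}
\begin{algorithmic}
\STATE Observe $x_t$ and compute the forecast.
\STATE Register price probes at all $(1+\xi/32)^{-j}\in[\eps/2,1]$, and at a maximizing price for each $V_t^\kappa$.
\STATE Collect the probes and requests of the active scouts. Put the probes in $M$ slots, some left empty.
\STATE Grant at most one request, each with its requested probability.
\IF{a request is granted}
\STATE Post its price and keep $\pi_{t+1}=\pi_t$.
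\ELSE
\STATE Draw a uniform slot. If it holds a probe at price $p$, let $Q_t$ be this probe with probability $\eps/(\eps+\Delta_t(p))$. In all other cases let $Q_t$ be the price probe at the greedy price.
\STATE Run $Q_t$ or its partner, each with probability $1/2$.
\ENDIF
\end{algorithmic}
\end{algorithm}
There are $O(L^5)\le M$ probes, and the requested probabilities sum to at most $1/2$. So the algorithm is well defined.

\paragraph{Computational Efficiency.} The body $\cK$ has dimension $d+K-1$ and diameter $O(\sqrt K)$, and it contains an explicit ball of radius $1/K$. Up to an additive constant, $\log\pi_t$ is an explicit concave function with oscillation $O(T^2)$. By (F4) and Hoeffding's inequality, \eqref{eq:acc} is achieved with $\mathrm{poly}(d,T)$ arithmetic operations. There are $\tilde O(T)$ scouts, and each stores $O(T)$ numbers. Hence LQP runs in polynomial time.

\section{REGRET ANALYSIS}
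\subsection{Upper Bound}
\begin{theorem}[Regret of LQP]\label{thm:upper}
Under Assumption~\ref{ass}, LQP runs in time polynomial in $d$ and $T$, and
\[
\E[Reg_{LV}]\le CB\,\big(T^{2/3}+\sqrt{dT}\big)\log^{13}(2T).
\]
\end{theorem}

Define the \emph{yield} of a query $Q=(p,\eta)$ with posted price $v$ by
\[
Y_t(Q)=\eta\sum_j\alpha_j\big(D_t(v)-q_j\big)(P_j^*-v)+\eta^2\sigma^2,\qquad \sigma^2=\Var_{\pi_t}\Big(\sum_j\alpha_jP_j\Big).
\]
Every term is nonnegative by \eqref{eq:quant}. The \emph{error} of round $t$ is
\[
e_t=L^2\eps+L^2\sum_{Q=(p,\eta)}\frac{Y_t(Q)}{\eps+\Delta_t(p)},
\]
where the sum is over the probes of that round. Let $\cQ$ be the set of rounds in which a query is run. The next two propositions are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\begin{proposition}[Forecaster]\label{prop:A}
$\E\sum_{t\in\cQ}\big[\tfrac14Y_t(Q_t)+\lambda(V_t-v_to_t)\big]\le C\big((d+K)L+T\eps^2\big)$.
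\end{proposition}

\begin{proposition}[Scouts]\label{prop:B}
With probability at least $1-1/T$, $\ \sum_t(R_t-V_t)\le CL^3\sum_te_t+CML^3K^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write
\[
\E[Reg_{LV}]=\E\sum_t(R_t-V_t)+\E\sum_{t\in\cQ}(V_t-v_to_t)+\E\sum_{t\notin\cQ}(V_t-v_to_t).
\]
A stage of a scout adds at most $\eps n+3\le4\eps n$ to the last sum. Because of its initial wait, a scout with $N$ active rounds starts at most $N/n$ stages. So the last sum is at most $4L^4T\eps$.

A probe at price $p$ becomes $Q_t$ with probability at least $\eps/(2M(\eps+\Delta_t(p)))$. Therefore
\[
\E\sum_te_t\le L^2T\eps+\frac{2ML^2}{\eps}\,\E\sum_{t\in\cQ}Y_t(Q_t).
\]
Insert this in Proposition~\ref{prop:B}, whose failure event costs at most $1$. The yields receive the coefficient $CL^{11}/\eps\le1/(4\lambda)$. Proposition~\ref{prop:A}, divided by $\lambda$, now gives
\[
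\E[Reg_{LV}]\le\frac C\lambda\big((d+K)L+T\eps^2\big)+CL^5T\eps+CL^9K^2\le CL^{13}\big(dK+K^2+T/K\big).
\]
Substituting $K$ and undoing the scaling by $2B$ finishes the proof.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}[Lower bound for LV]\label{thm:lower}
Let $T\ge d^2$ be sufficiently large. For every algorithm there is an instance satisfying Assumption~\ref{ass}, with $B=1$, nonnegative $\theta^*$ and fixed nonnegative features, on which $\E[Reg_{LV}]\ge c(T^{2/3}+\sqrt{dT})$.
\end{theorem}
\begin{proof}
\citet{kl03} show that every algorithm has expected regret $\Omega(T^{2/3})$ for some i.i.d.\ valuations in $[0,1]$. This is the case $\theta^*=0$. It remains to prove $\Omega(\sqrt{dT})$, which we do by Assouad's method.

Let $n=\lfloor T/d\rfloor\ge d$ and $a=1/(32\sqrt n)$. Present each coordinate vector $n$ times, followed by zero vectors. Let $\theta^*$ be uniform on $\{0,2a\}^d$, so that $\|\theta^*\|_2\le1$. Let $N_t+a$ have an atom of mass $\frac12$ at $-\frac12$ and survival function
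\[
D(p)=\tfrac12\ \text{ on }(-\tfrac12,\tfrac14],\qquad D(p)=\tfrac1{8p}\ \text{ on }[\tfrac14,\tfrac12],\qquad D(p)=4(\tfrac34-p)_+^2\ \text{ on }[\tfrac12,\infty).
\]
Then $pD(p)\le\frac18$ for all $p$. The functions $D$, $\sqrt D$ and $\sqrt{1-D}$ are $2$-Lipschitz on $(-\frac12,\infty)$.

The demand at a coordinate vector is either $D(p-a)$ or $D(p+a)$. In the first case the price $\frac14+a$ earns $\frac18+\frac a2$, and any price $p$ earns at most $\frac18+aD(p-a)$. In the second case the price $\frac12-a$ earns $\frac18-\frac a4$, and any $p$ earns at most $\frac18-aD(p+a)$. The two regrets of a price $p\ge0$ thus sum to at least $a/4-4a^2\ge a/8$.

Fix all but one coordinate of $\theta^*$. The two outcome laws have Hellinger affinity at least $1-16a^2$ in each of the $n$ relevant rounds, and they agree in all other rounds. The two transcript laws therefore have affinity at least $(1-16a^2)^n\ge63/64$. Their overlap is at least half the squared affinity, which exceeds $0.4$. So each coordinate contributes $\Omega(na)$ to the average regret, and $dna=\Omega(\sqrt{dT})$.
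\end{proof}

\section{DISCUSSION}
\paragraph{Other Parameter Sets.} The proof of Theorem~\ref{thm:upper} uses the Euclidean ball only as a convex body to which (F4) applies and on which $|x_t^\top\theta|\le B$. It applies unchanged to $\theta^*\in[0,1]^d$ with $\|x_t\|_1\le B$. For that model the proof of Theorem~\ref{thm:lower} works for all $d\le T$, so LQP is optimal up to logarithms in every dimension.

\paragraph{Limitations.} For the Euclidean ball we claim optimality only when $T\ge d^2$. The constants, the power of the logarithm and the degree of the running time are large, and we report no experiments. The method relies on a common additive noise law, so it does not apply to the Linear Policy problem of \citet{xw22}.

\section{CONCLUSION}
Linear valuations with arbitrary bounded noise and adaptive features can be priced in polynomial time with regret $\tilde O(T^{2/3}+\sqrt{dT})$. For $T\ge d^2$, no algorithm can improve on this by more than logarithmic factors.

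\appendix
\section{Proof for the Forecaster: Proposition~\ref{prop:A}}\label{app:A}
The next two lemmas concern one round in which \eqref{eq:acc} holds. Their expectations are under $\pi_t$, and their bounds hold for both outcomes $o$. Call level $k$ \emph{$(\Lambda,H)$-steep} if $H\le q_k$ and
\[
\hat P_j-\hat P_k\le\Lambda(q_k-q_j)\qquad\text{whenever }0\le q_k-q_j\le H.
\]

\begin{lemma}\label{lem:Z}
Let $(p,\eta)$ be a query with bracket $k$, and let $c_1$ be small enough.
\begin{enumerate}
\item[(a)] If $\eta\le1$, then $\log Z\le\eta\eps(\hat P_k-p)+C\eta^2\sigma^2+C\eps^2$.
\item[(b)] If $p=\hat P_k$, level $k$ is $(\Lambda,H)$-steep, and $\eta\le c_1\min\{1/\Lambda,H/\sigma\}$, then $\log Z\le-\eta^2\sigma^2+C\eps^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Drop the penalty. The remaining linear function is bounded by $C$, so $\log Z$ is at most its mean plus $C$ times its variance. Since $\sum_j\alpha_j(\hat P_j-p)=0$, the mean is at most $\eta\eps\alpha_k(\hat P_k-p)+T^{-3}$. Since $q_{k+1}-q_k=\eps$, the variance is at most $2\eta^2\sigma^2+C\eps^2$.

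(b) For $j\le k$ put $m=q_k-q_j$ and $U=(v-P_j)_+$. Then
\[
\ell\le y:=\eta(o-q_k)(P_k-p)-\eta mU/2.
\]
As $U\le|P_k-p|$, we have $|y|\le2\eta|P_k-p|$. Also $\eta\sigma\le c_1$ and $\eta T^{-3}\le\eps^2$. The inequality $e^y\le1+y+y^2e^{|y|}$ and (F1) give
\begin{equation}\label{eq:Z}
\log Z\le-\eta m\,\E U/2+C_0(\eta^2\sigma^2+\eps^2),
\end{equation}
where $C_0$ is the same for all small $c_1$. If $\eta\sigma<\eps$, take $m=0$ and we are done.

Otherwise let $A=4(C_0+2)/c_0$, require $c_1\le c_0/(4A)$, and let $m$ be a multiple of $\eps$ in $[A\eta\sigma,2A\eta\sigma]$. Then $m\le H$ and $\Lambda m\le c_0\sigma/2$. We have $U\ge(v-P_k)_+-(P_j-P_k)$ and $p-v=\lambda v/\eta$. So (F1) and steepness give
\[
\E U\ge c_0\sigma-(p-v)-\Lambda m-3T^{-3}\ge c_0\sigma/2-6\lambda/\eta.
\]
Hence $\eta m\E U/2\ge(C_0+2)\eta^2\sigma^2-6A\lambda\eta\sigma\ge(C_0+1)\eta^2\sigma^2$, because $6A\lambda\le\eps\le\eta\sigma$. Insert this in \eqref{eq:Z}.
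\end{proof}

\begin{lemma}\label{lem:pair}
Let $(p,\eta)$ be a probe with normalizer $Z$, and let $Z'$ be the normalizer of its partner. If $c_2$ is small enough, then
\[
\log Z+\log Z'\le-\eta^2\sigma^2+C\eps(\eps+\Delta_t(p)).
\]
Moreover, the partner's gap is at most $\Delta_t(p)$, and the level chosen by a pin $(m,H,p_0,h)$ lies in $[m-H,m]$.
\end{lemma}
\begin{proof}
Write $V=V_t$ and $\Delta=\Delta_t(p)$. Let $k$ be the bracket, $j$ the partner's level, and $\sigma_j^2=\Var P_j$.

\emph{The partner.} Suppose $V\ge\eps$ and $\Delta<V/2$. Then $q_k\ge V/6$. Put $x=\hat P_j-\hat P_k\ge0$. The choice of $j$ gives $q_k-q_j\le xV/36$, so
\[
V\ge q_j\hat P_j=q_k\hat P_k+q_kx-(q_k-q_j)\hat P_j\ge V-\Delta+q_k(\hat P_k-p)+xV/12.
\]
Thus the partner's gap is at most $\Delta$, and $q_j\ge V/6$. By its choice, $j$ is $(36/V,V/6)$-steep. Applied to the greedy price, the same computation forces $x=0$. So the greedy level is also $(36/V,V/6)$-steep when $V\ge\eps$. In all cases,
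\begin{equation}\label{eq:near}
(V+\eps)\big(|\hat P_j-p|+\hat P_k-p\big)\le C(\Delta+\eps),\qquad \log Z'\le-(\eta_t')^2\sigma_j^2+C\eps^2.
\end{equation}
The first bound follows from the previous display, and is trivial if $V<\eps$ or $\Delta\ge V/2$. The second is Lemma~\ref{lem:Z}(b) if $V\ge\eps$, since $\sigma_j\le2$. If $V<\eps$, it follows from Lemma~\ref{lem:Z}(a).

\emph{Probes with $\eta=\eta_t$.} By (F1), the marginal of $\pi_t$ in $w$ is $e^{-K\sum\tau_i\log\tau_i}$ times a log-concave function. The Hessian form of $K\sum\tau_i\log\tau_i$ is $K\sum\dot\tau_i^2/\tau_i$. So (F2) and Cauchy--Schwarz give
\[
\Var\Big(\sum_ib_i\tau_i\Big)\le\eps\sum_ib_i^2\,\E\tau_i.
\]
The difference $P_j-\alpha_kP_k-\alpha_{k+1}P_{k+1}$ has this form, with all $b_i$ of one sign and $|b_i|\le1$. Hence $\sigma^2\le2\sigma_j^2+2\eps(|\hat P_j-p|+2T^{-3})$. Lemma~\ref{lem:Z}(a) and \eqref{eq:near} now give
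\[
\log Z+\eta^2\sigma^2\le C\eta_t^2\sigma_j^2+C\eps(\eps+\Delta).
\]
Choose $c_2$ so that $C\eta_t^2\le(\eta_t')^2$, and add the bound on $\log Z'$.

\emph{Pins.} Let $F_i=\arsinh((\hat P_i-p_0)/h)$. Then $|F_i|\le\arsinh(21K)\le L/2$. Comparing $k$ with the level $m$ shows that $q_k\ge m-H\ge H$. Comparing it with $i\le k$ shows that $F_i-F_k\le L(q_k-q_i)/H$. For $q_k-q_i\le H/L$ we get
\[
\hat P_i-\hat P_k\le h\cosh(|F_k|+1)(F_i-F_k)\le3XL(q_k-q_i)/H.
\]
So $k$ is $(3LX/H,H/L)$-steep. If the pin has $\eta>\eta_t$, Lemma~\ref{lem:Z}(b) applies to it, and \eqref{eq:near} gives $\log Z'\le C\eps^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
The set $\vartheta^*+T^{-3}(\cK-\vartheta^*)$ has prior mass at least $T^{-3(d+K)}e^{-CKL}$. On this set, each $\ell_t$ is within $CT^{-2}$ of $\ell_t(\vartheta^*)$. Since $\prod_{t\in\cQ}Z_t=\int\pi_1e^{\sum_{t\in\cQ}\ell_t}$, we have surely
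\begin{equation}\label{eq:pot}
\sum_{t\in\cQ}\big(\ell_t(\vartheta^*)-\log Z_t\big)\le C(d+K)L.
\end{equation}
If $i<j$ and $v>P_i^*$, then $D_t(v)\le q_i$ by \eqref{eq:quant}, and $v-P_j^*\ge v-P_i^*$. So the penalty of $\vartheta^*$ at level $j$ is at most $(D_t(v)-q_j)(P_j^*-v)$. Put $\bar q=\sum_j\alpha_jq_j$. Using $\eta(p-v)=\lambda v$, we obtain
\[
\E_o\,\ell(\vartheta^*)\ge\frac\eta2\sum_j\alpha_j(D_t(v)-q_j)(P_j^*-v)+\lambda v\big(\bar q-D_t(v)\big).
\]
Also $v\bar q\ge v\hat D_t(p)\ge p\hat D_t(p)-V_t\lambda/\eta\ge V_t-\Delta_t(p)-\eps$.

Apply these bounds to $Q_t=(p,\eta)$ and to its partner, and average. With Lemma~\ref{lem:pair}, the conditional expectation of $\ell_t(\vartheta^*)-\log Z_t$, given $Q_t$ and everything before it, is at least
\[
\tfrac14Y_t(Q_t)+\lambda\,\E[V_t-v_to_t\mid Q_t,\text{past}]-C\eps(\eps+\Delta_t(p)).
\]
If \eqref{eq:acc} fails, which has probability at most $T^{-4}$, this bound is off by at most $CT^2$. The rule for drawing $Q_t$ makes its expected gap at most $\eps$. Taking expectations in \eqref{eq:pot} proves the proposition.
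\end{proof}

\section{Proof for the Scouts: Proposition~\ref{prop:B}}\label{app:B}
We work on the event that \eqref{eq:acc} always holds and that, in every stage of every scout:
\begin{itemize}
\item for each $g\in A_i$, the number of sales differs from the sum of its conditional means by at most $C\sqrt{nf_iL}$;
\item the running sum of $V_t-v_to_t$ over granted requests differs from the sum of its conditional means by at most $C\sqrt{nf_i|A_i|L}$.
\end{itemize}
Since $nf_i\ge L^2$, (F3) and a union bound show that this event has probability at least $1-1/T$. The rest of the proof is deterministic.

\subsection{What the Probes Detect}
\begin{lemma}\label{lem:price}
A price probe at $p\ge0$ has yield at least $\eta_txh/2$, where $x,h>0$, in each of these cases:
\begin{enumerate}
\item[(a)] $D_t(p+h)\ge\hat D_t(p)+x$ and $x\ge2\eps$;
\item[(b)] $D_t(p-h)\le\hat D_t(p)-x$ and $2p\lambda/\eta_t\le h\le p$.
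\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $p\le\hat P_0$, so the probe is not discarded. Let $j$ be either of its two levels, and use \eqref{eq:quant}. In case (a), $q_j\le D_t(p+h)-x/2$, so $D_t(v)-q_j\ge x/2$ and $P_j^*-v\ge h$. In case (b), $v\ge p-h/2$, so $q_j-D_t(v)\ge x$ and $v-P_j^*\ge h/2$.
\end{proof}

\begin{lemma}\label{lem:value}
The following hold in every round.
\begin{enumerate}
\item[(a)] Let $b\ge4\eps$, $\rho>0$ and $V_t\le V_t^\kappa+50b$. If a price probe at $p$ satisfies $p\chi_\kappa(D_t((1+\rho)p))\ge V_t^\kappa+b$, then $e_t\ge c\rho(V_t+b)$.
\item[(b)] If $V_t\le V_t^\kappa+\beta$ with $\beta\ge\eps$, then $V_t^\kappa-R_t^\kappa\le\max\{\beta,Ce_t\}$.
\item[(c)] Suppose $R_t\ge\max\{V_t,\eps\}$. Choose $\kappa_t$ so that an optimal price has demand in $[\kappa_t,2\kappa_t]$, and put $b_t=R_t-V_t^{\kappa_t}$. If $b_t\ge\xi R_t/4$, then $b_t\le Ce_t$.
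\item[(d)] $R_t\le(1+\xi)V_t+Ce_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x=D_t((1+\rho)p)-\hat D_t(p)$. Since $p\chi_\kappa(\hat D_t(p))\le V_t^\kappa$, we have $px\ge b/2$. Also $p\le1$, so $x\ge2\eps$. The gap satisfies $\Delta_t(p)\le49b+px$ and $\Delta_t(p)\le V_t$. Hence $\eps+\Delta_t(p)\le C\min\{px,V_t+\eps\}$. By Lemma~\ref{lem:price}(a), the yield is at least $c(V_t+\eps)\rho px$. Dividing gives the claim.

(b) Suppose $b=V_t^\kappa-R_t^\kappa>\beta$. Let $p$ be the probed maximizer for $V_t^\kappa$, and let $h=pb/(2V_t^\kappa)$. From $(p-h)\chi_\kappa(D_t(p-h))\le V_t^\kappa-b$ we get $p\chi_\kappa(D_t(p-h))\le V_t^\kappa-b/2$. So Lemma~\ref{lem:price}(b) applies with $x=b/(4p)$, and the yield is at least $cb^2$. Since $\eps+\Delta_t(p)\le2\beta\le2b$, we get $e_t\ge cb$.

(c) We may assume $b_t\ge8\eps$. Let $\rho=\xi/32$, and let $p^*$ be the chosen optimal price. Some probed price has $(1+\rho)p\le p^*<(1+\rho)^2p$. Then
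\[
p\chi_{\kappa_t}(D_t((1+\rho)p))\ge(1-2\rho)R_t\ge V_t^{\kappa_t}+b_t/2.
\]
Apply (a) with $b=b_t/2$.

(d) This is trivial unless $R_t\ge\max\{V_t,\eps\}$. In that case (c) gives $R_t-V_t\le b_t\le\xi R_t/4+Ce_t$.
\end{proof}

\begin{lemma}\label{lem:pin}
Write $P^*(q_k)=P_k^*$. Consider a pin $(m,H,p_0,h)$ that is not discarded, with $0<m-2H$ and $m+H<1$. Suppose $P^*(m-2H)$ and $P^*(m+H)$ are within $3h$ of $p_0$. If the reading is outside
\[
\big[P^*(m+H)-h/8,\ P^*(m-2H)+h/8\big],
\]
then the yield is at least $cH^2/L^2$.
\end{lemma}
\begin{proof}
If $\hat\sigma_k\ge X$, then $\sigma\ge\hat\sigma_k/2$, and the term $\eta^2\sigma^2$ suffices. Otherwise $\eta\ge c_1H/(6LX)$, so $\hat P_k-v\le3\lambda/\eta\le X/500$.

Suppose $\hat P_k$ exceeds $P^*(m-2H)$ by $x>h/8$. Then $X\le4h+x\le33x$, so $v\ge P^*(m-2H)+X/40$. As $q_k\ge m-H$, this gives $q_k-D_t(v)\ge H$ and $v-P_k^*\ge X/40$. If instead $\hat P_k<P^*(m+H)-h/8$, then $q_k\le m$ and $v\le\hat P_k$ give $D_t(v)-q_k\ge H$ and $P_k^*-v\ge X/33$. In both cases the yield is at least $\eta HX/40\ge cH^2/L$.
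\end{proof}

\subsection{Choosing the Right Scouts}
Fix $\kappa$ and $\beta$. For $r>0$ define
\[
\phi_r(z)=z-r/\chi_\kappa(S(z)),\qquad\Phi(r)=\max_z\phi_r(z),
\]
with $\phi_r(z)=-\infty$ when the denominator vanishes. The maximum exists by upper semicontinuity, and $\Phi$ is convex. If a price $p$ attains $R_t^\kappa>0$, then taking $z=p-u_t$ gives
\begin{equation}\label{eq:dual}
u_t+\Phi(r)\ge(R_t^\kappa-r)/\chi_\kappa(D_t(p)).
\end{equation}
Call an admissible $W=[\nu,\nu+\omega)$ \emph{flat} if $\Phi(\nu+\omega)-2\Phi(\nu)+\Phi(\nu-\omega)\le\beta/(100\kappa)$. Let $W$ be flat, and let $\Psi\ge0$ be $\Phi$ minus an affine function. Then $\Psi(\nu+\omega)\le2\Psi(\nu)+\beta/(100\kappa)$, so by convexity
\begin{equation}\label{eq:flat}
\Psi(r)\le2\Psi(\nu)+\beta/(100\kappa)\qquad(r\in W).
\end{equation}
Comparing a maximizer of $\phi_r$ with $z=-\frac12$ shows that the slopes of $\Phi$ at $r$ are at most $1/r+1/\kappa$ in absolute value. Hence every admissible interval with $\omega\le2/T$ is flat.

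Let $\cW$ be the family of maximal flat intervals. Its members are disjoint. Let $\mu$ be $\kappa$ times Lebesgue measure plus the noise law. For dyadic $\delta\in[\beta/500,1]$, let $U(W,\delta)$ be the set of points within $100\delta/\kappa$ of $\{z:\phi_\nu(z)\ge\Phi(\nu)-20\delta/\kappa\}$. Note that $\mu(U(W,\delta))\ge200\delta$. For a large absolute constant $C_1$, let $n(W)$ be the least dyadic number with
\[
n(W)\ge\frac{C_1ML^2}{\eps}\sum_\delta\frac{\mu(U(W,\delta))}{\delta^2}.
\]

\begin{lemma}\label{lem:count}
$\sum_{W\in\cW}n(W)\le CML^3/(\eps\beta^2)$.
\end{lemma}
\begin{proof}
All sets $U(W,\delta)$ lie in $[-\frac12-120\delta/\kappa,\ \frac12+100\delta/\kappa]$, which has $\mu$-measure at most $C$. It therefore suffices to show that each point $x$ lies in $U(W,\delta)$ for at most $CL\delta/\beta$ intervals $W\in\cW$.

Put $\Psi(r)=\kappa(\Phi(r)-\phi_r(x-100\delta/\kappa))$. If $x\in U(W,\delta)$, monotonicity of $S$ gives $\Psi(\nu)\le220\delta$. The function $\Psi$ is then finite, convex and nonnegative, so $\{\Psi\le220\delta\}$ is an interval.

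Fix one of the at most $L$ lengths $\omega$. The dyadic parent of $W$ is inadmissible or not flat. It is inadmissible only if $\nu<\omega+2\omega/\xi$ or $\beta/\xi\le\nu<\beta/\xi+\omega$, which leaves at most $C$ choices of $W$. Otherwise $\Psi$ has a second difference of step $2\omega$ exceeding $\beta/100$ at the parent's left endpoint. Apart from at most $C$ parents, the three points involved lie in $\{\Psi\le220\delta\}$. The second differences along $2\omega\Z$ inside this interval are nonnegative and telescope to at most $440\delta$. So there are at most $C\delta/\beta$ such parents.
\end{proof}

\subsection{A Clean Epoch Finds a Good Level}
Call a completed epoch \emph{clean} if the errors $e_t$ of its rounds sum to at most $c_3\beta n$. Here $c_3$ is a sufficiently small absolute constant.

\begin{lemma}\label{lem:clean}
Consider the scout $(\kappa,\beta,W,n(W))$ with $W\in\cW$. Let $t$ be a round of an epoch that directly follows a clean epoch. If $R_t^\kappa\ge V_t^\kappa+\beta/2$, then $e_t\ge c\beta$.
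\end{lemma}
\begin{proof}
We use scout units, also for $e_t$, so the left endpoint of $W$ is $1$. Add $\Phi(1)$ to every $u_t$ and subtract it from the noise. This leaves every $D_t$ unchanged and makes $\Phi(1)=0$. Thus $\max_zz\chi(S(z))=1$, attained at some $z^*\ge\frac12$. Steps 1--5 concern the clean epoch.

\textbf{Step 1: regular rounds.} Call a round \emph{regular} if $e_t\le c_4$. Active rounds have $1\le V_t^\kappa\le V_t\le1+2\xi$. For small $c_4$, Lemma~\ref{lem:value}(b,d) shows that a regular round has
\[
1-\xi\le R_t^\kappa\le R_t\le1+4\xi.
\]
A price $p$ attaining $R_t^\kappa$ has $D_t(p)>\frac12$. So $p\le2+8\xi$ and $\chi(D_t(p))\ge0.4$. If $u_t<0$, then $1\ge(p-u_t)\chi(D_t(p))\ge1-\xi+0.4|u_t|$. If $u_t\ge0$, then $R_t\ge(u_t+z^*)S(z^*)\ge1+u_t/2$. Hence $|u_t|\le8\xi\le s_0$.

A clean epoch contains a regular round. In that round $(u_t+z)S(z)\le1+4\xi$ for all $z$. This gives $z^*\le2.1$, and $S\le4$ on $[\frac13,\infty)$. By construction, all requested prices and pin centers lie in $[0.36,3]$.

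Let $0\le i\le I$, let $\phi_1(z)\ge-20s_i$, and let $t$ be regular. Combine \eqref{eq:flat} and \eqref{eq:dual} at $r=V_t^\kappa$ with Lemma~\ref{lem:value}(b) and $\beta\le500s_i$. This gives $u_t+\phi_r(z)\ge-C(s_i+e_t)$. Multiplying by $\chi(S(z))\le2$, we obtain
\begin{equation}\label{eq:wit}
(u_t+z)S(z)\ge V_t-C(s_i+e_t).
\end{equation}

\textbf{The induction.} We construct numbers $\gamma_0=0,\gamma_1,\dots$ with $|\gamma_{i+1}-\gamma_i|\le2s_i$. We show that no stage aborts and that the following hold, with $s=s_i$.
\begin{itemize}
\item[(G$_i$)] Some $g\in G_i$ has $\gamma_i+g\in[z^*-2s,z^*-s]$. If $i\ge1$, every $g\in G_i$ has a \emph{witness} $z$ with $|z-\gamma_i-g|\le14s$ and $\phi_1(z)\ge-20s$.
\item[(E$_i$)] For all $g\in A_i$, $\ S(\gamma_i+g+s)-s/200\le\hat S_i(g)\le S(\gamma_i+g-s)+s/200$.
\item[(A$_i$)] Say that round $t$ is \emph{aligned at $i$} if $|a_t^i-u_t-\gamma_i|\le s_i$. If a regular round of a later stage is aligned at $i$ but not at $i+1$, then $e_t\ge cJ_i$.
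\end{itemize}
Step 1 gives (G$_0$), and shows that regular rounds are aligned at $0$. Assume (G$_i$) and all three statements for earlier stages.

\textbf{Step 2: bias.} We claim that for every round $t$ of stage $i$, up to a possible abort, and every $g\in A_i$,
\begin{equation}\label{eq:bias}
S(\gamma_i+g+s)-Ce_t\le D_t(a_t^i+g)\le S(\gamma_i+g-s)+Ce_t.
\end{equation}
We also claim that $|a_t^i-u_t-\gamma_i|\le s+Ce_t$ for regular $t$.

If $t$ is not regular, both values of $S$ are at most $4\le Ce_t$, and $D_t(a_t^i+g)\le3R_t\le Ce_t$ by Lemma~\ref{lem:value}(d). If $t$ is aligned at $i$, both claims are immediate.

In the remaining case, $t$ is regular and is aligned at some $j<i$ but not at $j+1$. So $e_t\ge cJ_j$. The three points $a_t^i+g-u_t$ and $\gamma_i+g\pm s$ lie within $7s_j$ of $\gamma_j+g$. Moreover $g$ is within $32s_i+8s_j\le24s_j$ of some $g'\in G_j$. So all three points lie within $31s_j$ of $\gamma_j+g'$. By (E$_j$), the oscillation of $S$ on that interval is at most
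\[
\hat S_j(g'-32s_j)-\hat S_j(g'+32s_j)+s_j/100\le65J_j\le Ce_t.
\]
This proves \eqref{eq:bias}. Finally, $|a_t^i-u_t-\gamma_i|\le11s_j\le CJ_j\le Ce_t$. None of these constants depends on $i$.

\textbf{Step 3: the stage is completed.} Let $\delta\in[\nu s,2\nu s)$ be dyadic, and put $\mu_i=\mu(U(W,\delta))$. We claim that
\begin{equation}\label{eq:cost}
|A_i|\le C\mu_i/\delta,\qquad \nu\sum_{g\in A_i}\big(V_t-(a_t^i+g)D_t(a_t^i+g)\big)_+\le C\mu_i(1+e_t/s).
\end{equation}
For $i=0$ this holds because $|A_0|\le C$, $V_t\le2$ and $\mu_0\ge200\delta\ge c\nu$.

For $i\ge1$, each $g\in A_i$ has a witness within $46s$ of $\gamma_i+g$. By \eqref{eq:wit} and Step 2, the summand for $g$ is at most
\[
C\big(s+e_t+S(\gamma_i+g-46s)-S(\gamma_i+g+s)\big).
\]
This bound is trivial for rounds that are not regular. In the original coordinates, the intervals $\gamma_i+g+[-46s,s)$ lie in $U(W,\delta)$ and cover each point at most $47$ times. Summing their lengths and their noise masses, and using $\nu\le6\kappa$, gives \eqref{eq:cost}.

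Now $nf_i\le4L^2/\delta^2$ and $\delta\ge\eps$. So $f_i|A_i|\le CL^2\mu_i/(n\eps\delta^2)\le1/(2M)$ by the choice of $n(W)$. In a clean epoch $\sum_te_t/s\le500c_3n$. By \eqref{eq:cost} and concentration, the running cost in original units is therefore at most
\[
Cnf_i\mu_i+C\sqrt{nf_i|A_i|L}\le CL^2\mu_i/\delta^2\le\eps n.
\]
Thus all $n$ rounds are carried out. The estimate $\hat S_i(g)$ differs from the stage average of $D_t(a_t^i+g)$ by at most $C\nu s/(\kappa\sqrt L)\le s/400$. The stage average of the term $Ce_t$ in \eqref{eq:bias} is at most $s/400$ for small $c_3$. This proves (E$_i$).

\textbf{Step 4: survivors and levels.} We use the elementary fact that
\begin{equation}\label{eq:lip}
\chi(q)\ge\tfrac15,\quad q'\ge q-s/200\quad\Longrightarrow\quad1/\chi(q')\le1/\chi(q)+s.
\end{equation}
Let $g^*$ be the point given by (G$_i$). By (E$_i$), \eqref{eq:lip} and $1/\chi(S(z^*))=z^*$, its score is at least $-\gamma_i-3s$. Any $g\in G_i$ with score at least $-\gamma_i-8s$ has $\chi(\hat S_i(g))\ge\frac15$. For such $g$,
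\[
0\ge\phi_1(\gamma_i+g-s)\ge\operatorname{score}(g)+\gamma_i-2s.
\]
So the best score is at most $-\gamma_i+2s$, and $g^*$ survives. Every survivor $g$ has $\phi_1(\gamma_i+g-s)\ge-10s$.

From $(z^*+3s)\chi(S(z^*+3s))\le1$ and $z^*\le2.1$ we get $S(z^*)-S(z^*+3s)\ge0.3s$. By (E$_i$), $\hat S_i(g^*)-\hat S_i(g^*+6s)\ge0.29s$. Hence $s/25\le J_i\le5$. Since $s/200\le J_i/8$, every $m$ in the interval prescribed for the levels satisfies
\begin{equation}\label{eq:levels}
S(\gamma_i+\bar g_i+2s)+J_i/8\le m\le S(\gamma_i+\bar g_i-s)-J_i/8.
\end{equation}
The spacing of levels in scout units is $\eps/\kappa\le6\beta/L^2\le J_i/80$. So the levels $m_{i,l}$ exist, and the stage does not abort.

Let $z_l=\max\{z:S(z)\ge m_{i,l}\}$. By \eqref{eq:levels}, these points lie in $\gamma_i+\bar g_i+[-s,2s]$. Define
\[
\gamma_{i+1}=\frac1{16}\sum_{l=2}^{17}z_l-\bar g_i,
\]
so that $|\gamma_{i+1}-\gamma_i|\le2s$. The grid point required by (G$_{i+1}$) is within $3.5s$ of $g^*$, so it belongs to $G_{i+1}$. If $g'\in G_{i+1}$ is within $4s$ of the survivor $g$, then $\gamma_i+g-s$ is within $7s=14s_{i+1}$ of $\gamma_{i+1}+g'$. This proves (G$_{i+1}$).

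\textbf{Step 5: alignment.} Let $t$ be a regular round of a later stage that is aligned at $i$. Drop the index $i$ from $J_i$, $\bar g_i$ and $m_{i,l}$. We may assume $e_t\le J$. Put $p=a_t^i+\bar g$ and $h=\min\{J,1\}/10$, so the guard is at $p'=p-2s-h>0$. We first show that
\begin{equation}\label{eq:afford}
V_t-p'm_0\le CJ.
\end{equation}
For $i=0$ this holds because $J\ge s_0/25$. For $i\ge1$, take $g\in G_i$ within $32s$ of $\bar g$, with witness $z$. By (E$_i$), $\hat S_i\ge S(z)-s/200$ at all points of $A_i$ that are at most $g-15s$. If $\bar g+s>g-15s$, then it is reached from $g-15s$ in at most $48$ steps within $A_i$, each losing at most $J$. In either case $m_0\ge S(z)-49J$. Also $p'\ge u_t+z-CJ$. So \eqref{eq:wit} gives \eqref{eq:afford}.

Suppose $\hat D_t(p')<m_{18}$. By alignment and \eqref{eq:levels}, $D_t(p'+h)\ge m_{18}+J/8$. So $x:=D_t(p'+h)-\hat D_t(p')\ge J/8$, and \eqref{eq:afford} gives $\Delta_t(p')\le Cx$. In original units, Lemma~\ref{lem:price}(a) shows that the guard has yield at least $c\nu^2xh$, while $\eps$ plus its gap is at most $C\nu x$. In scout units this means $e_t\ge ch\ge cJ$.

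Suppose instead that $\hat D_t(p')\ge m_{18}$. All $16$ readings are then at least $p'$, so no pin is discarded. By \eqref{eq:afford}, their gaps are at most $CJ$. The true prices $u_t+z_l$ lie within $3s$ of $p$. If the reading of some pin $l$ is outside
\[
u_t+[z_{l+1}-s/8,\ z_{l-2}+s/8],
\]
then Lemma~\ref{lem:pin} gives it yield at least $c(\kappa J/L)^2$. In original units $e_t\ge c\kappa^2J/\nu\ge c\nu J$, which is $e_t\ge cJ$ in scout units.

Otherwise all readings lie in these intervals. By telescoping, their average differs from $u_t+\gamma_{i+1}+\bar g$ by at most $s/8+2(z_0-z_{18})/16\le s/2$. The point $u_t+\gamma_{i+1}$ is within $3s$ of $a_t^i$, so the projection does not increase this distance. Thus $t$ is aligned at $i+1$. This proves (A$_i$) and closes the induction.

\textbf{Step 6: the candidate.} Let $s=s_I$ and $z=\gamma_I+\hat g-s$. By (E$_I$), $S(z)\ge\hat q$. By Step 4 and \eqref{eq:lip}, $z-1/\chi(\hat q)\ge-5s$. In particular $1/\chi(\hat q)\le4$. The line $r\mapsto z-r/\chi(\hat q)$ lies below $\Phi$, and it is within $5s$ of $\Phi$ at $r=1$.

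Let $t$ be the round in the statement. By \eqref{eq:dual}, $u_t+\Phi(V_t^\kappa)\ge\beta/4$. By \eqref{eq:flat},
\[
u_t+z\ge V_t^\kappa/\chi(\hat q)+\beta/4-10s-\beta/100\ge V_t^\kappa/\chi(\hat q)+\beta/5.
\]
The candidate price $p=(V_t^\kappa+\beta/50)/\chi(\hat q)\le5$ therefore satisfies $p+\beta/10\le u_t+z$. Hence $p\chi(D_t(p+\beta/10))\ge V_t^\kappa+\beta/50$. Lemma~\ref{lem:value}(a), with $b=\beta/50$ and $\rho=\beta/(10p)$, gives $e_t\ge c\beta$.
\end{proof}

\subsection{Summing over Rounds}
\begin{proof}[Proof of Proposition~\ref{prop:B}]
We return to original units. Rounds with $R_t<\max\{V_t,\eps\}$ have $R_t-V_t\le e_t$. All other rounds have $R_t-V_t\le b_t$, with $b_t$ as in Lemma~\ref{lem:value}(c). If $b_t\le L^2\eps$ or $b_t\ge\xi R_t/4$, then $b_t\le Ce_t$.

Group the remaining rounds by $\kappa=\kappa_t$ and by the dyadic $\beta$ with $b_t\in(\beta/2,\beta]$. Such a round satisfies
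\[
V_t\le R_t\le V_t^\kappa+\beta,\qquad R_t^\kappa=R_t\ge V_t^\kappa+\beta/2,\qquad\beta\le\xi R_t/2.
\]
The dyadic interval of length in $[1/T,2/T)$ containing $V_t^\kappa$ has left endpoint at least $R_t/2$. It is therefore admissible, and hence flat. So $V_t^\kappa$ lies in some $W\in\cW$.

Fix $(\kappa,\beta,W)$ and put $n=n(W)$. If $n>T$, these rounds contribute at most $\beta n$. Otherwise the scout $(\kappa,\beta,W,n)$ is active in all of them, and they are of three kinds.
\begin{itemize}
\item Rounds in the initial wait or the first epoch contribute at most $(L+1)n\beta$.
\item An epoch that follows an unclean epoch contributes at most $Ln\beta$. This is at most $CL$ times the total error of the unclean epoch.
\item In an epoch that follows a clean epoch, round $t$ contributes at most $\beta\le Ce_t$, by Lemma~\ref{lem:clean}.
\end{itemize}
Different $W\in\cW$ have disjoint sets of active rounds. By Lemma~\ref{lem:count}, the pair $(\kappa,\beta)$ thus contributes at most
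\[
CL\sum_te_t+\frac{CML^4}{\eps\beta}.
\]
There are at most $L$ values of $\kappa$ and at most $L$ dyadic values $\beta\ge L^2\eps$. Summing over them gives $CL^3\sum_te_t+CML^3K^2$.
\end{proof}

\end{document}
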